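# The Limits of Structure in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian newsvendor who cannot observe lost sales should stock at least the critical fractile of her current forecast, and exactly that fractile in the last period. This paper proves a converse for continuous demand and every finite horizon. A probability law on stockout sequences is a limit of laws generated by optimal policies *if and only if* it obeys these two restrictions. Two smooth, nearly identical demand densities with a monotone likelihood ratio suffice for the approximation. Under the same assumptions a stockout can lower the next optimal order when there are three or more periods, and the two-period cost can have any number of local minima. We also find the best improvement that log-concavity allows. With two periods, a monotone likelihood ratio and a log-concave initial forecast, we give an explicit upper bound on the optimal service level, which is sharp for critical fractiles of at least one half.

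Key words: Inventory, censoring, Bayesian dynamic programming, service levels, indeterminacy

When excess demand goes unrecorded, a larger order buys better data. Ding and Puterman (1998) showed, for two periods and a monotone likelihood ratio family, that the optimal first order is therefore at least the myopic one. Their analysis suggests further structure. They proved that a stockout leads to a second order at least as large as that after an exact observation. They also appealed to convexity of the cost to obtain the optimal order from a marginal condition. This paper asks how much structure their assumptions can deliver.

The advice to stock more goes back to Harpaz, Lee and Winkler (1982), and Lariviere and Porteus (1999) developed it for conjugate models. Ding, Puterman and Bisi (2002) stated it for every finite horizon. Lu, Song and Zhu (2008) gave a complete proof and an explicit first-order condition, and Bensoussan, Çakanyıldırım and Sethi (2009) gave another proof. Bisi, Dada and Tokdar (2011) found, with gamma priors, that the cost is convex for exponential demand but need not be for Weibull demand. For storable goods, Chen and Plambeck (2008) showed that the comparison with the myopic order can reverse, and Chen (2010) derived upper bounds on the optimal order. Besbes, Chaneton and Moallemi (2022) and Chuang and Kim (2023) studied when the departure from myopia matters. To our knowledge, none of this work determines which behavior can be optimal.

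Our main result is that almost any behavior above the critical fractile can be. Fix a horizon and a rule that assigns a service level, no lower than the critical fractile, to each sales history before the last period. We ask only that the rule be continuous and ignore the order of consecutive uncensored sales. Then there is a model, with two equally likely parameter values and a monotone likelihood ratio, in which *every* optimal policy follows the rule to any prescribed accuracy in mean. The forecast in this model barely moves, while the service level may swing between the critical fractile and one.

The closest result in spirit is the indeterminacy theorem of Boldrin and Montrucchio (1986) for optimal growth. We borrow their idea of choosing a value function first and fitting the primitives afterwards. They can choose the return function and the discount factor. Here the newsvendor costs are given, there is no discounting, and only two demand densities can be chosen.

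Sections 1 and 2 set up the problem, and Section 3 proves the converse. Section 4 gives the two-period upper bound for log-concave forecasts. Section 5 contains examples, and Section 6 lists what remains open.

## 1 The Newsvendor Problem

There are $N\ge2$ periods and stock perishes after each. The salvage value, ordering cost and shortage penalty satisfy $h<c<p$, and the critical fractile is $k=(p-c)/(p-h)$. Ordering $y$ against demand $x$ costs

$$cy-h(y-x)^++p(x-y)^+=px+(p-h)\int_0^y\big(\mathbf 1\{x\le t\}-k\big)\,dt. \tag{1}$$

A parameter $\theta$ is drawn from a prior. Given $\theta$, the demands $X_1,\dots,X_N$ are nonnegative and iid with density $f_\theta$. Their prior mean is finite. The family has a *monotone likelihood ratio* (MLR) if $\theta$ is real and

$$f_{\theta'}(x')f_\theta(x)\ge f_{\theta'}(x)f_\theta(x')\qquad\text{for } x<x',\ \theta<\theta'.$$

After ordering $y_n$, the newsvendor sees $X_n$ if $X_n<y_n$. Otherwise she sees only that a *stockout* occurred. A policy makes each order a measurable function of earlier observations. It is optimal if it minimizes expected total cost.

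The *forecast* $M_n$ is the distribution function of $X_n$ given the earlier observations. The *service level* is $M_n(y_n)$, and an order is *myopic* if its service level is $k$. We record period $n$ as $z_n=*$ after a stockout, and as the percentile $z_n=M_1(X_n)$ otherwise.

**[Rule]** *A rule is a sequence of functions*

$$\varphi_n:([0,1]\cup\{*\})^{n-1}\to[k,1],\qquad n=1,\dots,N-1,$$

*each continuous in its numerical arguments and unchanged when two adjacent numerical arguments are interchanged.*

The symmetry is natural, since interchanging two exact observations leaves the posterior unchanged. Any $[k,1]$-valued functions of the ordered pattern of stockouts form a rule.

## 2 Optimal Policies

### 2.1 The Known Restrictions

The following result is known; see Lu, Song and Zhu (2008). We include a short proof.

**Lemma 1.** *Every optimal policy satisfies $M_n(y_n)\ge k$ for $n<N$ and $M_N(y_N)=k$, almost surely.*

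**Proof.** By (1), the conditional expected cost in period $n$ has derivative $(p-h)(M_n(y)-k)$. This settles the last period. If $M_n(y_n)<k$ with positive probability, raise $y_n$ on that event to the smallest myopic order. The expected cost in period $n$ strictly falls. The original observation can be recovered from the new one, so all later orders can be left as they were. ∎

### 2.2 Two-Point Models on the Rank Scale

Let $\ell$ be a nonincreasing probability density on $[0,1]$ with $1/2\le\ell\le2$, and put $\Lambda(t)=\int_0^t\ell$. Let $w$ be a measurable function on $[0,1]$ lying between two positive constants, and put $\xi(t)=\int_0^tw$.

In the *rank model* $(\ell,w)$, the parameter is $0$ or $1$ with equal probability and $X_n=\xi(T_n)$. The *ranks* $T_n$ are uniform if $\theta=1$ and have density $\ell$ if $\theta=0$. Thus

$$f_1(\xi(t))=1/w(t),\qquad f_0(\xi(t))=\ell(t)/w(t),$$

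and the family is MLR. The function $\ell$ determines what is learned, and $w$ determines what is at stake.

Orders above $\xi(1)$ are never optimal, so we write $y_n=\xi(v_n)$ with $v_n\in[0,1]$. The *rank record* is $\zeta_n=T_n$ if $T_n<v_n$, and $\zeta_n=*$ otherwise. A policy $\pi$ makes $v_n$ a function of $\zeta_1,\dots,\zeta_{n-1}$. In this form, all rank models have the same policies.

From here through Section 3, $E$ and $P$ refer to independent uniform ranks. For a function $f$ on $[0,1]$, write $\bar f(v)=(1-v)^{-1}\int_v^1f$, extended to $v=1$ by continuity. The posterior odds on $\theta=0$ satisfy $r_1=1$ and $r_{n+1}=r_nZ(v_n,T_n)$, where

$$Z(v,t)=\begin{cases}\ell(t)&t<v,\\ \bar\ell(v)&t\ge v.\end{cases}$$

The odds $r_n$ are also the likelihood ratio of the first $n-1$ observations. By (1), expected total cost is therefore a constant plus $\frac{p-h}{2}\,\mathcal C(\pi)$, where

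$$\mathcal C(\pi)=\sum_{n=1}^NE\,C(r_n,v_n),\qquad C(r,v)=\int_a^v\big[t-k+r(\Lambda(t)-k)\big]w(t)\,dt. \tag{2}$$

The lower limit $a$ affects only the constant, because $Er_n=1$. We choose it below.

The optimality equations, written as a maximization, are $W_{N+1}=0$ and

$$W_n(r)=\max_{0\le v\le1}\big\{-C(r,v)+E\,W_{n+1}(rZ(v,T))\big\}. \tag{3}$$

The maximand is continuous in $(r,v)$ by induction, so an optimal policy exists. Its cost is $\mathcal C^*=-W_1(1)$.

## 3 The Converse Result

The proof has two parts. We first design an artificial penalty whose near-minimizers follow a given rule. We then build a newsvendor model whose cost reproduces that penalty.

**[Scoring System]** *A scoring system consists of:*

i) *a grid $0=t_0<t_1<\dots<t_m<t_{m+1}=1$ and a number $a\in(k,t_m)$;*

ii) *a function $\sigma$ with $\int_0^1\sigma=0$, equal to $e_j$ on $[t_{j-1},t_j)$, where $e_1>\dots>e_{m+1}$;*

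iii) *a Lipschitz function $b$ on $[a,1]$ that is nondecreasing on $[t_m,1]$;*

iv) *a compactly supported $C^2$ function $g$ on the real line.*

The *score* $S(v,t)$ is $\sigma(t)$ if $t<v$ and $\bar\sigma(v)$ otherwise. An *$a$-policy* is a policy with $v_n\ge a$ for all $n<N$. Its *penalty* is

$$\mathcal P(\pi)=E\Big[\sum_{n<N}b(v_n)+g\Big(\sum_{n<N}S(v_n,T_n)\Big)\Big].$$

The distance of any policy from a rule $\varphi$ is

$$\mathcal D(\pi)=\sum_{n<N}E\,\big|v_n-\varphi_n(\zeta_1,\dots,\zeta_{n-1})\big|.$$

The penalty treats all periods alike and sees the observations only through one sum. The next proposition shows that it can still control each decision.

**Proposition 1.** *For every rule $\varphi$ and $\eta\in(0,1-k)$ there is a scoring system such that some $a$-policy $\pi^\circ$ has $\mathcal P(\pi^\circ)=0$, and every $a$-policy satisfies*

$$\mathcal D(\pi)\le N\big(3\eta+2\mathcal P(\pi)\big).$$

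**Proof.** We give each decision point its own order level, so that a stockout identifies the decision point for which the order was intended.

[*Step 1: Levels.*] Put $a=k+\eta$. Divide $[0,1)$ into half-open intervals, called *bins*, so short that each $\varphi_n$ varies by at most $\eta$ when its numerical arguments move within their bins.

A *tally* is a finite multiset of bins and of *marks* $*_u$ with $u\in(a,1)$. Start with $\mathcal H_0=\{\emptyset\}$. For $n=1,\dots,N-1$, assign to each $H\in\mathcal H_{n-1}$ a *level* $u(H)\in(a,1)$, different from all other levels. Let $\mathcal H_n$ consist of the tallies obtained by adding to some $H\in\mathcal H_{n-1}$ either one bin or the mark $*_{u(H)}$. Write $\mathcal U$ for the finite set of levels and $H_u$ for the tally whose level is $u$. Note that $H_u$ does not contain $*_u$.

In any sequence of additions that builds $H\in\mathcal H_{n-1}$, the terms preceding a mark $*_u$ form exactly $H_u$. Hence $H$ determines the sequence up to permutations within runs of consecutive bins.

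Say that a record *fits* $H$ if it comes from such a sequence by replacing each mark by $*$ and each bin by one of its points. By the symmetry of the rule, $\varphi_n$ varies by at most $\eta$ over these records. So when $u(H)$ is assigned, there is an open interval of choices for which

$$|u(H)-\varphi_n(\zeta_1,\dots,\zeta_{n-1})|\le3\eta\quad\text{whenever the record fits }H. \tag{4}$$

Let $t_1<\dots<t_m$ be the interior bin endpoints and the levels. By choosing each of these points outside a countable set, we arrange that $1-t_0,\dots,1-t_m$ have pairwise irrational ratios.

[*Step 2: Scores.*] For a mean-zero step function $\sigma$ on this grid, put $\bar e_j=\bar\sigma(t_j)$ and $d_j=\bar e_{j-1}-\bar e_j$. Then $\bar e_0=0$, and $d_1,\dots,d_m$ are linear coordinates for $\sigma$. For $1\le j\le m$,

$$\bar e_j=-(d_1+\dots+d_j),\qquad e_j=\bar e_{j-1}+\tau_jd_j,\qquad \tau_j=\frac{1-t_j}{t_j-t_{j-1}}\notin\mathbb Q.$$

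In an integer combination $\sum_{j=1}^m(n_je_j+n_j'\bar e_j)$, the coefficient of $d_j$ is $n_j\tau_j$ plus an integer. If the combination vanishes identically, then all $n_j$ vanish, and hence so do all $n_j'$. Each nontrivial integer relation thus holds only on a hyperplane.

The condition $e_1>\dots>e_{m+1}$ defines a nonempty open set. We choose $\sigma$ in it so that $e_1,\dots,e_m,\bar e_1,\dots,\bar e_m$ are linearly independent over $\mathbb Q$.

[*Step 3: Detecting deviations.*] Take any $a$-policy. Let $u_n$ be the level nearest to $v_n$, with ties broken downwards. Put $G_0=\emptyset$. Form $G_n$ from $G_{n-1}$ by adding the bin of $T_n$ if $T_n<u_n$, and the mark $*_{u_n}$ otherwise. By Step 2, the sum

$$\hat S=\sum_{n<N}S(u_n,T_n)$$

determines $G_{N-1}$, in a way that does not depend on the policy.

Call a tally *coherent* if it contains $H_u$, with multiplicities, whenever it contains $*_u$. Put $p_0=\min(t_1,1-t_m)^N$. We claim that, for $n<N$,

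$$P(H_{u_n}\not\subseteq G_{n-1})\le p_0^{-1}P(G_{N-1}\text{ is incoherent}). \tag{5}$$

Condition on $T_1,\dots,T_{n-1}$, and suppose some element occurs more often in $H_{u_n}$ than in $G_{n-1}$.

- If it is a bin, consider the event that $T_n,\dots,T_{N-1}\ge t_m$. No further bins are added.
- If it is a mark, consider the event that $T_n\ge t_m$ and $T_{n+1},\dots,T_{N-1}<t_1$. The only mark added is $*_{u_n}$, which is not the missing one.

Either event has probability at least $p_0$. On it, the final tally contains $*_{u_n}$ but not $H_{u_n}$. This proves (5).

Since $|G_{n-1}|=n-1$ and $|H_u|\le N-2$, we always have

$$\mathbf 1\{H_{u_n}\ne G_{n-1}\}\le n-1-|H_{u_n}|+N\,\mathbf 1\{H_{u_n}\not\subseteq G_{n-1}\}. \tag{6}$$

Define $b_0(u)=(N-2)/2-|H_u|$ on $\mathcal U$. On the finitely many possible values of $\hat S$, let $g$ equal $N^2/p_0$ if the corresponding tally is incoherent and $0$ otherwise. Let $\mathcal E$ be the event that $H_{u_n}\ne G_{n-1}$ for some $n<N$. Summing (6) and using (5) gives

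$$P(\mathcal E)\le E\Big[\sum_{n<N}b_0(u_n)+g(\hat S)\Big]. \tag{7}$$

[*Step 4: Orders between levels.*] Extend $g$ to a compactly supported $C^2$ function. Extend $b_0$ to a Lipschitz function on $[a,1]$ that is constant above $\max\mathcal U$.

The function $\sigma$ is bounded and $\bar\sigma$ is Lipschitz. Hence $\int_0^1|S(v,t)-S(u,t)|\,dt$ is at most a constant times $|v-u|$. So replacing each $u_n$ by $v_n$ changes the right side of (7) by at most $L\sum_{n<N}E|v_n-u_n|$, with $L$ independent of the policy. Set

$$b(v)=b_0(v)+(L+1)\operatorname{dist}(v,\mathcal U).$$

This completes a scoring system, and

$$\mathcal P(\pi)\ge P(\mathcal E)+\sum_{n<N}E|v_n-u_n|. \tag{8}$$

The policy $\pi^\circ$ with $v_n=u(G_{n-1})$ always produces a coherent tally and has $\sum_{n<N}b(v_n)=0$. Its penalty is zero.

For a general $a$-policy, exclude $\mathcal E$ and the event that some $T_n$ with $n<N$ falls between $u_n$ and $v_n$. By (8), this removes probability at most $\mathcal P(\pi)$. On what remains, $u_n=u(G_{n-1})$ and the actual record fits $G_{n-1}$. By (4) and (8), each term of $\mathcal D(\pi)$ is at most $3\eta+2\mathcal P(\pi)$. ∎

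The next proposition realizes any such penalty as a newsvendor cost. It uses two scales. On the larger scale, learning whether the rank is below $a$ is so valuable that the newsvendor always stocks at least that much before the last period. On the smaller scale, the cost of further stock cancels the value of further information, and the remainder is the penalty.

**Proposition 2.** *For every scoring system and $\eta>0$ there are a rank model with $|\ell-1|\le\eta$ and constants $\alpha>0$, $c_0>0$ and $K$ such that:*

i) *every policy satisfies $\mathcal C(\pi)-\mathcal C^*\ge c_0\sum_{n<N}E(a-v_n)^+$;*

ii) *every $a$-policy whose last order is myopic satisfies $|\mathcal C(\pi)-K-\alpha\mathcal P(\pi)|\le\alpha\eta$.*

**Proof.** The score $S(v,T)$ has mean zero and variance

$$q(v)=\int_0^v\sigma^2+(1-v)\bar\sigma(v)^2.$$

Off the grid, $q'(v)=(\sigma(v)-\bar\sigma(v))^2$. For $v<t_m$ this is at least $(1-t_m)^2(e_m-e_{m+1})^2$. Multiplying $b$ and $g$ by a positive constant only rescales $\alpha$ and $\eta$. We may therefore assume that $q'+b'\ge0$ almost everywhere on $[a,1]$ and that $g''\le2$.

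We choose three parameters in order: a small $\gamma$, a large $\lambda\ge2$, and a small $\delta\le\gamma$. Constants in $O(\cdot)$ depend only on $N$, $k$ and the scoring system. Those in $O_\gamma(\cdot)$ may also depend on $\gamma$ and $\lambda$. None depends on $\delta$ or on the policy.

[*Step 1: The likelihood ratio and a target value function.*] Let $\ell_0$ equal $1+\gamma$ on $[0,a)$ and $\beta=1-\gamma a/(1-a)$ on $[a,1]$. Set

$$\ell=\ell_0+\delta\sigma.$$

For small $\gamma$ and $\delta$, this is a nonincreasing density with $|\ell-1|\le\min(\eta,1/2)$, and $\ell\ge1+\gamma/2$ on $[0,a)$. All attainable odds lie in $[1/R,R]$, where $R=2^N$.

Write $B(x,z)=x^\lambda-z^\lambda-\lambda z^{\lambda-1}(x-z)\ge0$. For $x\ge z>0$, this increases in $x$ and decreases in $z$. Choose $\lambda$ so that

$$B(1+\gamma/2,1)\ge4/(a-k). \tag{9}$$

Put $A=N\max|\sigma|+1$ and

$$\psi(s)=\int_{-A}^A(s-s')^+\big(2-g''(s')\big)\,ds'.$$

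This function is convex, zero below $-A$ and affine above $A$. On $[-A,A]$ it equals $s^2-g(s)$ plus an affine function. With $\alpha=\delta^{3/2}$ and $r^{(j)}=(1+\gamma)^j\beta^{N-1-j}$, define

$$\Phi(r)=r^\lambda+\alpha\sum_{j=0}^{N-1}\psi\Big(\frac{r/r^{(j)}-1}{\delta}\Big).$$

On $[0,R]$ the second term is convex and is $O_\gamma(\delta^{1/2})$. For small $\delta$ we have $\Phi(0)=\Phi'(0)=0$ and

$$\Phi(r)\le2r^\lambda,\qquad\delta^2(1+r)\le r^\lambda\qquad\text{for }1/R\le r\le R. \tag{10}$$

[*Step 2: The demand scale.*] On the interval $(\Lambda^{-1}(k),k)$, the function

$$\rho(t)=\frac{k-t}{\Lambda(t)-k}$$

is piecewise smooth and decreases strictly from $\infty$ to $0$. Define $w=w_0+\delta^2$, where almost everywhere

$$w_0(t)=\begin{cases}\dfrac{\Phi''(\rho(t))\,|\rho'(t)|}{\Lambda(t)-k}&\rho^{-1}(R)<t<k,\\[2ex] \dfrac{\alpha\,(q'(t)+b'(t))}{2(t-k)}&a<t<1,\\[2ex] 0&\text{otherwise.}\end{cases}$$

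The function $w_0$ is nonnegative and bounded, so $(\ell,w)$ is a rank model.

The bracket in (2) increases in $t$. It is negative up to $\Lambda^{-1}(k)$ and positive from $k$ onwards. In between it equals $(\Lambda(t)-k)(r-\rho(t))$. Changing variables to $\rho$ and using $\int_0^R(r-\rho)^+\Phi''(\rho)\,d\rho=\Phi(r)$, we obtain, for $0<r\le R$,

$$W_N(r)=\int_0^a\big[t-k+r(\Lambda(t)-k)\big]^+w(t)\,dt=\Phi(r)+\delta^2\chi(r). \tag{11}$$

Here $\chi$ is the same integral with $w$ replaced by $1$. It is convex and lies between $0$ and $1+r$.

[*Step 3: Proof of i).*] We first show that $W_n(r)-r^\lambda$ is convex on $(0,2^n]$. For $n=N$ this follows from (11). For $n<N$, writing $Z=Z(v,T)$, equation (3) gives

$$W_n(r)-r^\lambda=\max_v\Big\{-C(r,v)+E\big[W_{n+1}(rZ)-(rZ)^\lambda\big]+r^\lambda\big(EZ^\lambda-1\big)\Big\}.$$

Since $Z\le2$ and $EZ^\lambda\ge(EZ)^\lambda=1$, this is a maximum of convex functions.

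Now fix $n<N$, odds $r$ attainable in period $n$, and $v<a$. The variables $Z(a,T)$ and $Z(v,T)$ agree on $\{T<v\}$. On $\{T\ge v\}$ the latter equals $\bar\ell(v)\le1$, which is the conditional mean of the former. Jensen's inequality and (9) give

$$\begin{aligned}E\,W_{n+1}(rZ(a,T))-E\,W_{n+1}(rZ(v,T))&\ge r^\lambda E\big[Z(a,T)^\lambda-Z(v,T)^\lambda\big]\\&=r^\lambda E\big[B(Z(a,T),\bar\ell(v))\,\mathbf 1\{T\ge v\}\big]\\&\ge4r^\lambda\,\frac{a-v}{a-k}.\end{aligned}$$

The last line keeps only the event $v\le T<a$, on which $Z(a,T)\ge1+\gamma/2$.

On the other hand, $w_0$ vanishes on $[k,a]$. Step 2 and (10) give

$$C(r,a)-C(r,v)\le\Phi(r)\mathbf 1\{v<k\}+\delta^2(1+r)(a-v)\le3r^\lambda\,\frac{a-v}{a-k}.$$

Thus $v$ falls short of the maximum in (3) by at least $R^{-\lambda}(a-v)$. The difference $\mathcal C(\pi)-\mathcal C^*$ is the expected sum of the shortfalls over all periods. This proves i) with $c_0=R^{-\lambda}$.

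[*Step 4: Proof of ii).*] Take an $a$-policy and write $S_n=S(v_n,T_n)$. Let $I$ be the number of periods $n<N$ with $T_n<a$. Since $v_n\ge a$, we have $Z(v_n,T_n)=\ell_0(T_n)+\delta S_n$. Therefore

$$s:=\frac{r_N/r^{(I)}-1}{\delta}=\frac1\delta\Big[\prod_{n<N}\Big(1+\frac{\delta S_n}{\ell_0(T_n)}\Big)-1\Big]=\sum_{n<N}S_n+O(\gamma).$$

In particular, $|s|\le A$ when $\gamma$ is small.

For small $\delta$, the intervals $r^{(j)}[1-\delta A,1+\delta A]$ are disjoint. On the $j$th interval, every term of the sum defining $\Phi$ is affine except the $j$th, and $r^\lambda$ is affine up to $O_\gamma(\delta^2)$. By (11), there are constants $K_j,K_j'$ such that

$$W_N(r_N)=K_I+K_I'r_N+\alpha\big(s^2-g(s)\big)+O_\gamma(\delta^2).$$

Every $a$-policy observes $I$. Hence $E[K_I'r_N]$ is the expectation of $K_I'$ under $\theta=0$. The law of $I$ does not depend on the policy under either parameter value, so neither does $E[K_I+K_I'r_N]$.

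The scores are martingale differences, so $E(\sum_{n<N} S_n)^2=\sum_{n<N} Eq(v_n)$. It follows that

$$EW_N(r_N)=\text{const}+\alpha E\Big[\sum_{n<N}q(v_n)-g\Big(\sum_{n<N}S_n\Big)\Big]+O(\alpha\gamma)+O_\gamma(\delta^2). \tag{12}$$

Also $r_n=1+O(\gamma)$ and $\Lambda(t)=t+O(\gamma)$. For $t\ge a$, the bracket in (2) is thus $2(t-k)(1+O(\gamma))$. The definition of $w$ gives, for $n<N$,

$$C(r_n,v_n)=\alpha\big[q(v_n)+b(v_n)-q(a)-b(a)\big]+O(\alpha\gamma)+O(\delta^2). \tag{13}$$

With a myopic last order, $\mathcal C(\pi)=\sum_{n<N}EC(r_n,v_n)-EW_N(r_N)$. The terms $q(v_n)$ in (12) and (13) cancel, leaving

$$\mathcal C(\pi)=K+\alpha\big[\mathcal P(\pi)+O(\gamma)+O_\gamma(\delta^{1/2})\big].$$

Choosing $\gamma$ and then $\delta$ small proves ii). ∎

We can now prove the main result.

**Theorem A.** *Let $N\ge2$, $k\in(0,1)$ and $\varepsilon>0$, and let $\varphi$ be any rule. There are smooth positive densities $f_0,f_1$ on $[0,1]$, with $f_1/f_0$ strictly increasing and $|f_0/f_1-1|\le\varepsilon$, for which the following holds. Under the prior $(1/2,1/2)$ an optimal policy exists, and every optimal policy satisfies*

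$$\sum_{n<N}\mathbb E\,\big|M_n(y_n)-\varphi_n(z_1,\dots,z_{n-1})\big|\le\varepsilon, \tag{14}$$

*where $\mathbb E$ averages over the parameter and the demands.*

**Proof.** Fix a small $\eta$. Apply Propositions 1 and 2 to obtain a rank model $(\ell,w)$ with cost $\mathcal C$. Give $\pi^\circ$ a myopic last order.

The cost of a policy is continuous in $(\ell,w)$ for the $L^1$ norms, uniformly over policies. Indeed, under $\theta=0$ the law of the ranks is continuous in total variation, and each period's cost is the integral of $w$ against a function bounded by one.

So for any $\nu>0$ there is a smooth rank model $(\tilde\ell,\tilde w)$, with $\tilde\ell'<0$ and $|\tilde\ell-1|\le2\eta$, whose costs are all within $\nu$ of $\mathcal C$. Let $\pi$ be optimal in this model. Then $\mathcal C(\pi)\le\mathcal C^*+2\nu$, and Proposition 2 i) gives

$$\sum_{n<N}E(a-v_n)^+=O(\nu).$$

Here and below, constants may depend on everything fixed before $\nu$.

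Let $\pi^+$ simulate $\pi$, order $\max(v_n,a)$ for $n<N$, and finish with the myopic order of the model $(\ell,w)$. The simulation is possible because larger orders reveal more. Since $w$ is bounded,

$$\mathcal C(\pi^+)\le\mathcal C(\pi)+O(\nu)\le\mathcal C(\pi^\circ)+O(\nu).$$

Proposition 2 ii) gives $\mathcal P(\pi^+)\le2\eta+O(\nu)$. Proposition 1 then gives $\mathcal D(\pi^+)\le7N\eta+O(\nu)$. The records of $\pi$ and $\pi^+$ before period $N$ differ with probability $O(\nu)$. Hence $\mathcal D(\pi)\le8N\eta$ when $\nu$ is small.

In the smooth model, every forecast evaluated at a demand of rank $t$ is within $2\eta$ of $t$. The joint density of the ranks, averaged over $\theta$, is at most $(1+2\eta)^N$. Let $\omega$ be a common modulus of continuity of the $\varphi_n$ in the maximum norm. The left side of (14) is then at most

$$(1+2\eta)^NN\big(10\eta+\omega(2\eta)\big),$$

which tends to zero with $\eta$. Finally, change the unit of demand so that its support is $[0,1]$. ∎

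This identifies the closure of the set of stockout laws of optimal policies.

**Corollary 1.** *Let $Q$ be a law on $\{0,1\}^N$, where $1$ denotes a stockout. The following are equivalent.*

i) *$Q$ is a limit of stockout laws of optimal policies in models of Section 1.*

ii) *$Q$ is such a limit for smooth MLR models with two equally likely parameter values.*

iii) *Under $Q$, given any earlier pattern of positive probability, the probability of a stockout is at most $1-k$ in periods $n<N$ and equals $1-k$ in period $N$.*

**Proof.** Clearly ii) implies i). Condition iii) is a system of weak linear inequalities and equations in $Q$, so it is preserved under limits. Lemma 1 therefore shows that i) implies iii).

Assume iii). Let $\varphi_n$ be the $Q$-probability of no stockout in period $n$ given the earlier pattern, with value $k$ on null patterns. This is a rule. Couple $Q$, one period at a time, with the stockout process of an optimal policy from Theorem A. By (14) and Lemma 1, the two sequences differ with probability at most $\varepsilon$. ∎

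## 4 The Effect of a Log-Concave Forecast

Theorem A shows that MLR alone gives no upper bound below one on the optimal service level, even for $N=2$. The construction uses a very irregular forecast. We now ask what can be gained by restricting its shape. Put

$$A_1=-k\ln k,\qquad A_2=-(1-k)\ln(1-k),\qquad\kappa(k)=\frac{k+A_2}{k+A_1+A_2}.$$

**Theorem B.** *Let $N=2$. Suppose the family is MLR and $M_1$ has a log-concave density $m_1$. Then every optimal first order satisfies*

$$k\le M_1(y_1^*)\le\kappa(k).$$

*If $k\ge1/2$, every number in $(k,\kappa(k))$ is the unique optimal first service level in some such model with two parameter values.*

**Proof.** We measure costs in units of $p-h$ and describe orders by their percentiles under $M_1$. Put $U_n=M_1(X_n)$ and $\mu(t)=m_1(M_1^{-1}(t))$. The function $\mu$ is positive on $(0,1)$. It is concave, because its derivative is $(\ln m_1)'\circ M_1^{-1}$. Hence

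$$\frac{\mu(s)}{\mu(t)}\le\frac st\quad(t\le s),\qquad\frac{\mu(s)}{\mu(t)}\le\frac{1-s}{1-t}\quad(t\ge s). \tag{15}$$

Let $F(t\mid s)=\Pr(U_2\le t\mid U_1=s)$. Under MLR, a larger exact observation gives a stochastically larger posterior and forecast (Ding and Puterman 1998, proof of Proposition 1). So $F(t\mid s)$ is nonincreasing in $s$. Since $\int_0^1F(t\mid s)\,ds=t$, we get

$$F(t\mid s)\le\min(1,t/s). \tag{16}$$

[*Step 1: The bound.*] Let $u\ge k$ be the percentile of an optimal first order. If $u<1$, let $v$ be the percentile ordered after a stockout. Then

$$k(1-u)=\Pr(U_2\le v,\ U_1\ge u)=\int_u^1F(v\mid s)\,ds.$$

The probability here is at least $v-u$. Thus $v\le\bar v:=u+k(1-u)$. By monotonicity, $F(v\mid s)\ge k$ for $s<u$. If $u=1$, the support is bounded, and we take $v=\bar v=1$; both conclusions still hold.

Lower the first order to $u'<u$. Use $v$ after a stockout and the myopic order otherwise. This saves $\int_{u'}^u(s-k)\,ds/\mu(s)$ in period 1. It costs an additional $\int_{u'}^uL(s)\,ds$ in period 2, where

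$$L(s)=\int_0^v\big(F(t\mid s)-k\big)^+\frac{dt}{\mu(t)}.$$

No choice of $u'$ can reduce total cost, so $u-k\le\limsup_{s\uparrow u}\mu(s)L(s)$. By (15) and (16),

$$\mu(s)L(s)\le\int_{ks}^s\Big(1-\frac{ks}t\Big)dt+(1-k)\int_s^{\bar v}\frac{\mu(s)}{\mu(t)}\,dt.$$

The first term equals $s(1-k-A_1)$. If $u<1$, then (15) bounds the upper limit of the second term by $(1-u)A_2$. If $u=1$, the second term tends to zero, because $\mu$ is bounded and $1/\mu$ is integrable. In both cases

$$u-k\le u(1-k-A_1)+(1-u)A_2,$$

which says that $u\le\kappa(k)$.

[*Step 2: Sharpness.*] Let $k\ge1/2$ and $u\in(k,\kappa(k))$. The inequality $-\ln k\ge2(1-k)/(1+k)$ gives $A_1\ge\frac23(1-k)$. Also $(1-k)(k+A_1+A_2)\le\frac14+\frac12\ln2<\frac23$. Therefore

$$(1-k)^2\le1-\kappa(k)<1-u. \tag{17}$$

For small $\delta>0$, define $M_1^{-1}(t)=\int_0^t1/\mu$, where

$$\mu(t)=\delta+(1-\delta)\frac tu\quad(t\le u),\qquad\mu(t)=\frac{1-t}{1-u}\quad(t\ge u).$$

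This $\mu$ is concave, so $m_1$ is log-concave. With prior probability $u$, let the percentiles $U_n$ be uniform on $[0,u)$. Otherwise let them be uniform on $[u,1)$. The family is MLR and its initial forecast is $M_1$.

Let $J(s)$ be the least total cost when the first order has percentile $s$. Any $s\ge u$ reveals the parameter, so $J$ is strictly increasing on $[u,1)$. The argument of Lemma 1 shows that $J(s)>J(k)$ for $s<k$.

For $k\le s\le u$, the second order after a stockout solves

$$(u-s)\min(1,v/u)+(v-u)^+=k(1-s).$$

The solution is $v=s+k(1-s)$, which exceeds $u$ by (17). The envelope theorem gives

$$J'(s)=\frac{s-k}{\mu(s)}-\int_{ku}^{s+k(1-s)}\big(\min(1,t/u)-k\big)\frac{dt}{\mu(t)}.$$

As $\delta\downarrow0$, this converges uniformly on $[k,u]$ to

$$\Delta(s)=u\Big(1-\frac ks\Big)-u(1-k-A_1)-(1-k)(1-u)\ln\frac{1-u}{(1-k)(1-s)}.$$

We have

$$\Delta'(s)=\frac{uk}{s^2}-\frac{(1-k)(1-u)}{1-s}\ge\frac ku-(1-k)>0$$

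and $\Delta(u)=u(k+A_1+A_2)-(k+A_2)<0$. So for small $\delta$, the function $J$ is strictly decreasing on $[k,u]$. Its unique minimizer is $u$. ∎

The bound needs no dynamic programming and no knowledge of the prior beyond $M_1$. Some rounded values follow.

| $k$ | 0.500 | 0.667 | 0.800 | 0.900 | 0.950 |
|---|---|---|---|---|---|
| $\kappa(k)$ | 0.710 | 0.793 | 0.863 | 0.923 | 0.958 |

## 5 Examples

Each example works for every $k$ and uses two smooth densities with a strictly monotone likelihood ratio.

**Example 1. A stockout can lower the order.** With two periods and MLR, the order after a stockout is at least the order after any exact observation. This follows from Proposition 2 of Ding and Puterman (1998) and the monotonicity of the forecast. It fails for every $N\ge3$.

Apply Theorem A to a rule with $\varphi_1=(1+k)/2$, $\varphi_2(*)=k$, and $\varphi_2(z)=1$ for numerical $z$. After a stockout the second service level is close to $k$. After exact observations, outside a set of small probability, it is close to one. All forecasts are within $\varepsilon$ of each other, so the order quantities are ranked in the same way. The newsvendor orders less after the most favorable news she can receive.

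**Example 2. Exploration need not fade.** Take constants $k<\varphi_1<\dots<\varphi_{N-1}<1$. With probability close to one, the optimal service level then rises in every period until it drops to $k$ in the last. Alternatively, let $\varphi_n$ be $k$ after an even number of stockouts and $1$ after an odd number. This rule, too, is followed arbitrarily closely by every optimal policy in a suitable model.

**Example 3. The marginal condition does not identify the optimum.** Let $N=2$, and let $J$ be the least total cost as a function of the first order. Choose $k<a<t_1<1$, $m=1$ and $g=0$. Let $b$ be any Lipschitz function on $[a,t_1]$, continued as a constant.

Apply Proposition 2 ii) and the smoothing used in Theorem A. After a positive affine change of cost units, $J$ as a function of rank is uniformly as close to $b$ as we please on $[a,t_1]$. A zigzag $b$ gives any number of local minima with distinct values.

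Thus the convexity invoked in the proof of Theorem B of Ding and Puterman (1998) does not follow from their assumptions. Their marginal equation remains necessary at an interior optimum, but it can have arbitrarily many solutions that are not optimal.

## 6 Conclusion

Up to closure, the known comparison with the myopic policy describes all stockout laws of optimal policies. This remains true under MLR, smoothness, a two-point prior and almost no uncertainty about the demand distribution. A stronger conclusion about these laws needs a different kind of assumption, and Theorem B gives one.

The models in Theorem A depend on the rule, the horizon and the accuracy, and the cost differences that enforce the rule are small. They limit what can be proved in general and are not meant to describe typical demand. Three questions remain open:

i) Is the rule of Theorem A attainable when $f_0$ and $f_1$ must be log-concave, or does further structure appear?

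ii) What is the sharp form of Theorem B for $k<1/2$, and for $N>2$?

iii) Which laws in Corollary 1 are attained exactly?

## References

[1] Bensoussan, A., Çakanyıldırım, M. and Sethi, S. P., "A Note on 'The Censored Newsvendor and the Optimal Acquisition of Information'," *Operations Research,* Vol. 57, No. 3, 2009.

[2] Besbes, O., Chaneton, J. M. and Moallemi, C. C., "The Exploration-Exploitation Trade-off in the Newsvendor Problem," *Stochastic Systems,* Vol. 12, No. 4, 2022.

[3] Bisi, A., Dada, M. and Tokdar, S., "A Censored-Data Multiperiod Inventory Problem with Newsvendor Demand Distributions," *Manufacturing & Service Operations Management,* Vol. 13, No. 4, 2011.

[4] Boldrin, M. and Montrucchio, L., "On the Indeterminacy of Capital Accumulation Paths," *Journal of Economic Theory,* Vol. 40, No. 1, 1986.

[5] Chen, L., "Bounds and Heuristics for Optimal Bayesian Inventory Control with Unobserved Lost Sales," *Operations Research,* Vol. 58, No. 2, 2010.

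[6] Chen, L. and Plambeck, E. L., "Dynamic Inventory Management with Learning About the Demand Distribution and Substitution Probability," *Manufacturing & Service Operations Management,* Vol. 10, No. 2, 2008.

[7] Chuang, Y.-T. and Kim, M. J., "Bayesian Inventory Control: Accelerated Demand Learning via Exploration Boosts," *Operations Research,* Vol. 71, 2023.

[8] Ding, X. and Puterman, M. L., "The Censored Newsvendor and the Optimal Acquisition of Information," Working paper, University of British Columbia, December 1998.

[9] Ding, X., Puterman, M. L. and Bisi, A., "The Censored Newsvendor and the Optimal Acquisition of Information," *Operations Research,* Vol. 50, No. 3, 2002.

[10] Harpaz, G., Lee, W. Y. and Winkler, R. L., "Learning, Experimentation, and the Optimal Output Decisions of a Competitive Firm," *Management Science,* Vol. 28, No. 6, 1982.

[11] Lariviere, M. A. and Porteus, E. L., "Stalking Information: Bayesian Inventory Management with Unobserved Lost Sales," *Management Science,* Vol. 45, No. 3, 1999.

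[12] Lu, X., Song, J.-S. and Zhu, K., "Analysis of Perishable-Inventory Systems with Censored Demand Data," *Operations Research,* Vol. 56, No. 4, 2008.
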